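# Optimal non-adaptive pooling with pools of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ items is faulty independently with a fixed probability $\rho$, and a noiseless test counts the faulty items in a pool of at most $K$ items. How many non-adaptive tests per item, $\alpha$, does exact reconstruction need? Let $h_K=\frac12\log(2\pi eK\rho(1-\rho))$, and let $a=H(\rho)/h_K$ be the entropy bound. When $N\to\infty$ and then $K\to\infty$, we prove that the optimum over all designs satisfies
$$\alpha h_K=H(\rho)+\Big(\frac{(1-2\rho)^2}{12\rho(1-\rho)}+o(1)\Big)a^3 .$$
For locally tree-like designs with at most $K/2$ pools per item, the optimal excess over $H(\rho)$ is instead $(\frac14+o(1))a^2$. Hence, for all large $K$, the Bayes-optimal threshold of random and spatially coupled pools can be beaten. Our optimal design is built from the lines of a finite plane.

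## I. Introduction

In linear group testing one finds faulty items by counting them in pools. When the pools must be chosen in advance and must be small, the task resembles the construction of a low-density parity check (LDPC) code. Zhang, Krzakala, Mézard and Zdeborová [1] developed this analogy. They computed the Bayes-optimal threshold of random regular pools and showed numerically that belief propagation approaches it on spatially coupled pools. They also noted that the optimal number of tests for pools of constant size was open.

Spatial coupling closes the gap between an algorithm and the best decoder for a given random design. It leaves open whether that design is the right one. For LDPC codes, random graphs are hard to improve on, since their gap to capacity is exponentially small in the check degree [2], [3].

We show that pooling behaves differently. For tree-like designs, the best relative gap to the entropy bound has order $(\log K)^{-2}$. For arbitrary designs and $\rho\ne\frac12$ it has order $(\log K)^{-3}$. We find both leading constants. The first loss comes from correlations between overlapping pools, and a design with many short cycles can remove it. The second comes from the skewness of the signal, and no design can remove it.

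These results are asymptotic in $K$ at fixed $\rho$. They identify the limit of the problem, but we do not claim a gain at the pool sizes simulated in [1].

## II. Setting and related works

The signal $x\in\{0,1\}^N$ has independent Bernoulli($\rho$) components, with $0<\rho<1$ fixed. A design is a binary $M\times N$ matrix $F$ with at most $K$ ones per row, and the results are $y=Fx$. Logarithms are natural, $H=H(\rho)$ is the binary entropy, and $h(\cdot)$ is differential entropy. Put
$$\sigma^2=\rho(1-\rho),\qquad \xi_i=\frac{x_i-\rho}{\sigma},\qquad \gamma=\mathbb E\xi_i^3=\frac{1-2\rho}{\sigma},$$
$$h_K=\tfrac12\log(2\pi e\sigma^2K),\qquad a=H/h_K .$$
Up to $O(1/K)$, $h_K$ is the entropy of one test. Since $a\asymp1/\log K$, any negative power of $K$ is eventually smaller than any power of $a$. Constants $C,c>0$ depend only on $\rho$. The symbol $o(1)$ refers to $K\to\infty$, and $o(N)$ to $N\to\infty$ at fixed $K$.

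Let $\alpha^*(K)$ be the infimum of $\limsup M/N$ over sequences of designs from which $x$ can be reconstructed exactly with probability tending to one. Call a sequence *tree-like* if every item is in at most $K/2$ pools and the item–pool graph has $o(N)$ cycles of length 4 or 6. Let $\alpha_{\rm tree}(K)$ be the same infimum over tree-like sequences.

**Theorem 1.** *For fixed $\rho$ and $K\to\infty$,*
$$\alpha^*(K)\,h_K=H+\Big(\frac{\gamma^2}{12}+o(1)\Big)a^3 .$$
*This is attained with at most $(1+o(1))aK$ pools per item, and with a decoder whose running time is linear in $N$ for fixed $K$.*

**Theorem 2.** *For fixed $\rho$ and $K\to\infty$,*
$$\alpha_{\rm tree}(K)\,h_K=H+\Big(\frac14+o(1)\Big)a^2 .$$

Both lower bounds hold even if only a vanishing fraction of errors is required. The random and seeded designs of [1], with fixed parameters, have a bounded expected number of short cycles. They are therefore tree-like unless $M/N>\frac12$, and the lower bound of Theorem 2 applies to them under every decoder.

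Without a limit on pool size, the leading order is known from coin weighing [4], [5] and, for general $\rho$, from El Alaoui et al. [6] and Scarlett and Cevher [7]. See [8] for a recent account. For bounded pools, [1] gives the lower bound $H/\log(K+1)$ and a first moment upper bound asymptotic to $2H/\log K$. Efficient spatially coupled schemes were developed further in [9], [10]. Thus the leading term in our theorems is not new. To our knowledge, the optimal gap and the strict suboptimality of tree-like pools are new.

Several ideas come from elsewhere. In Gaussian multiple access, spreading matrices with orthogonal rows are optimal and random ones lose a log-determinant [11], [12]. This is the origin of the constant $\frac14$. Non-Gaussian signals under noisy rotationally invariant measurements are treated in [13]. Lines of finite planes are classical pools [14], [15]. The coefficient $\gamma^2/12$ appears in the entropic central limit theorem in fixed dimension [16]. Our main tool, Lemma 4, obtains it for deterministic projections of a discrete signal whose dimension is proportional to the number of variables.

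## III. Geometric design of pools

Let $\delta=a^{3/5}$. For large $K$, the prime number theorem with its classical error term gives a prime $q\in[(1-2\delta)K,(1-\delta)K]$. Set
$$L=\lfloor(1+a^{1/10})aq\rfloor,\qquad k'=\lfloor a^3K\rfloor,\qquad k=K-q-k' .$$
A *base matrix* $F_0$ is a binary $m\times n$ matrix with row sums $q$ and column sums $L$. In the *geometric* base matrix, the items are the points of $\mathbb F_q^2$ and the pools are the lines of slopes $0,\dots,L-1$. Section VII also uses a second base matrix, for Theorem 2.

Given $F_0$ and a target ratio $\alpha=a(1+O(a^2))$, the design is built in four steps.

1. Take $\lfloor\alpha N/m\rfloor$ disjoint copies of $F_0$. They form a matrix $F_c$ with $M_0=\alpha N+o(N)$ rows, acting on the *core* items. The remaining items are *free*. They make up a fraction $(1+o(1))a^{1/10}$ of all items.
2. Add to every pool $k$ free items and $k'$ core items, drawn independently and uniformly with replacement.
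3. If an item occurs twice in some pool, or was drawn more than $a^{5/4}K$ times, remove it from all pools and test it alone.
4. Add *checking pools*, given by eight independent uniform partitions of the items into sets of size $d=\lceil a^{-5}\rceil$. The fewer than $d$ items left over by divisibility are tested alone.

The lines make the results nearly uncorrelated. The draws smooth out their arithmetic structure. Most draws go to separate items so that they disturb the lines as little as possible.

The mean number of draws of any item is $O(a^{3/2}K)$. By Chebyshev's inequality, step 3 adds $O(N/(aK))+o(N)$ tests in expectation. The sums defined by steps 1 and 2 can still be computed from the results. Step 4 adds $O(a^5N)$ tests. Every pool has at most $K$ items, and every item is in at most $L+a^{5/4}K+8=(1+o(1))aK$ pools.

## IV. Entropy of a projected signal

In this section $U$ is any matrix with orthonormal rows and columns $u_1,\dots,u_n$. The projection $P=U^TU$ satisfies $\sum_jP_{ij}^2=P_{ii}\le1$. For a standard Gaussian vector $Z$ and $0\le t<1$, let
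$$V_t=\sqrt t\,U\xi+\sqrt{1-t}\,Z .$$
This vector has the law of $U\zeta$, where the $\zeta_j$ are independent with mean 0, variance 1 and third moment $\gamma t^{3/2}$.

Let $p$ be its density, $r(v)=\nabla\log p(v)+v$, and $J(t)=\mathbb E|r(V_t)|^2$. Write $v_i=\langle u_i,v\rangle$ and $r_i=\langle u_i,r\rangle$. Expectations and norms of functions of $v$ are taken under $p$. By de Bruijn's identity [17], the relative entropy of $V_t$ with respect to $Z$ is
$$D(t)=\int_0^tJ(s)\,\frac{ds}{2s}.\tag{1}$$
Since $p$ is a finite mixture of Gaussians with a common covariance, the integrations by parts below have no boundary terms.

**Lemma 3.** *Let $I$ be a set of indices with $P_{ii}\le\ell$ on $I$. Put $A_I=\sum_{i\in I}\sum_j|P_{ij}|^3$ and $w_I(v)=\sum_{i\in I}u_i(v_i^2-P_{ii})$. Then*
$$\mathbb E\langle r,w_I\rangle=\gamma t^{3/2}\sum_{i\in I}\sum_jP_{ij}^3,\qquad \mathbb E|w_I|^2\le(2+C\sqrt\ell)A_I .$$

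*Proof.* Integration by parts turns the first expectation into $\sum_{i\in I}\mathbb E(v_i^3-3P_{ii}v_i)$. Now substitute $v_i=\sum_jP_{ij}\zeta_j$.

Next, $w_I=\sum_{j,l}b_{jl}(\zeta_j\zeta_l-\delta_{jl})$ with $b_{jl}=\sum_{i\in I}u_iP_{ij}P_{il}$. Hence
$$\mathbb E|w_I|^2=2\sum_{j,l}|b_{jl}|^2+(\mathbb E\zeta_1^4-3)\sum_j|b_{jj}|^2\le2\sum_{i,j\in I}P_{ij}^3+C\sum_{i\in I}\sum_jP_{ij}^4 .$$
Finally, $|P_{ij}|\le\sqrt\ell$ for $i\in I$. ∎

Lemma 3 bounds $J$ from below by Cauchy–Schwarz. For the upper bound we show that $r$ is essentially this quadratic field, even when the Gaussian smoothing is small.

**Lemma 4.** *Suppose that $0<P_{ii}\le b$ for all $i$, where $b$ is sufficiently small in terms of $\rho$, and that $t\le1-b^{2/3}$. Then*
$$\sqrt{D(t)}\le(1+Cb^{1/12})\Big(\frac{\gamma^2}{12}\sum_{i,j}|P_{ij}|^3\Big)^{1/2}+C\Big(b^4n+\sum_{i,j}P_{ij}^4\Big)^{1/2}.$$

*Proof.* Fix $i$, and put $\partial=\langle u_i,\nabla\rangle$, $Z_i=\langle u_i,Z\rangle/|u_i|$ and $\eta=b^{1/6}$. Then $|u_i|/\sqrt{1-t}\le\eta$.

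*Step 1: derivatives of the score.* Differentiating the Gaussian kernel gives
$$\frac{(-\partial)^jp}{p}=\Big(\frac{|u_i|}{\sqrt{1-t}}\Big)^j\,\mathbb E[\mathrm{He}_j(Z_i)\mid V_t],$$
where $\mathrm{He}_j$ is the Hermite polynomial. So $\|\partial^jp/p\|_s=O(\eta^j)$ for all fixed $j,s$. Also $\|v_i\|_s=O(\sqrt b)$, because $v_i$ is subgaussian.

Let $g=\partial p+v_ip=r_ip$ and $N_j=\|\partial^jg/p\|_2$. Leibniz's rule gives $\|\partial^jg/p\|_s=O(\eta^{j+1})$.

We use the following truncation bound. If $\|A\|_s=O(\eta)$ for every fixed $s$, and $\|B\|_4=O(1)$, then
$$\|AB\|_2\le b^{1/8}\|B\|_2+Cb^{10}.\tag{2}$$
Indeed, the event $|A|>b^{1/8}$ has probability smaller than any power of $b$.

For $j\ge1$, integration by parts gives
$$\int\frac{(\partial^jg)^2}{p}=-\int\frac{\partial^{j-1}g\;\partial^{j+1}g}{p}+\int\frac{\partial^{j-1}g\;\partial^jg\;\partial p}{p^2}.$$
With (2), this yields
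$$N_j^2\le N_{j-1}N_{j+1}+N_j\big(b^{1/8}N_{j-1}+Cb^{10}\big).\tag{3}$$
Consider the maximum of $2^{j^2}b^{-j/12}N_j$ over $0\le j\le24$.

- If it is attained at $j=0$, it equals $N_0$.
- If it is attained at $j=24$, it is $O(b^{-2}\eta^{25})=O(b^2)$.
- If it is attained at an interior $j$, then $N_{j-1}N_{j+1}\le N_j^2/4$ and, for small $b$, $b^{1/8}N_{j-1}\le N_j/4$. So (3) gives $N_j=O(b^{10})$, and the maximum is $O(b^8)$.

In every case,
$$N_j\le Cb^{j/12}\big(\|r_i\|_2+b^2\big),\qquad0\le j\le24.\tag{4}$$

*Step 2: comparison with a Gaussian.* Define $T_0=1$ and $T_{j+1}=v_iT_j-\partial T_j$. Thus $T_1=v_i$, $T_2=v_i^2-P_{ii}$ and $T_3=v_i^3-3P_{ii}v_i$. In general $\|\partial^lT_j\|_s=O(b^{(j+l)/2})$. By induction on $j$,
$$(-\partial)^jp-T_jp=-\sum_{l=0}^{j-1}(-\partial)^{j-1-l}(T_lg).$$
For $2\le j\le11$, apply (4) to the term $l=0$. To the other terms apply Leibniz's rule, (2) and (4). This gives
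$$\big\|(-\partial)^jp/p-T_j\big\|_2\le Cb^{1/12}\big(\|r_i\|_2+b^2\big).\tag{5}$$
For $j=1$ we have exactly $-\partial p/p=v_i-r_i$.

*Step 3: the posterior mean.* Let $\kappa_j$ be the cumulants of $\xi_i$. We use the cumulant expansion (see [18])
$$\mathbb E\,\xi_if(\xi_i)=\sum_{j=1}^{11}\frac{\kappa_{j+1}}{j!}\,\mathbb Ef^{(j)}(\xi_i)+O\Big(\sup_{|s|\le1/\sigma}|f^{(12)}(s)|\Big).$$
It is exact for polynomials of degree at most 11, and the general case follows by Taylor's theorem.

Take for $f$ the conditional density of $V_t$ at $v$ given $\xi$, viewed as a function of $\xi_i$. A bounded change of $\xi_i$ shifts $Z_i$ by $O(\eta)$. The remainder is therefore at most $C\eta^{12}e^{C|Z_i|}f(\xi_i)$, for either value of $\xi_i$. After averaging over $\xi$ and dividing by $p(v)$, it has $L^2$ norm $O(\eta^{12})=O(b^2)$.

Now use (5), and $\|T_j\|_2=O(b^2)$ for $j\ge4$. The posterior mean $\hat\xi=\mathbb E[\xi\mid V_t=v]$ satisfies
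$$\hat\xi_i=\sqrt t\,(v_i-r_i)+\frac{\gamma t}{2}T_2+\frac{\kappa_4t^{3/2}}6T_3+\epsilon_i,\qquad\|\epsilon_i\|_2\le C\big(b^{1/12}\|r_i\|_2+b^2\big).\tag{6}$$

*Step 4: closing the equation.* Differentiating $p$ gives $(1-t)r=\sqrt t\,U\hat\xi-tv$. Insert (6) and use $\sum_iu_iu_i^T=I$. The terms in $v$ cancel, and the terms in $r$ add up to $r$, so the small factor $1-t$ disappears:
$$r=\frac{\gamma t^{3/2}}2\,w+\frac{\kappa_4t^2}{6}\,w'+\sqrt t\,U\epsilon .\tag{7}$$
Here $w=w_{\{1,\dots,n\}}$ and $w'=\sum_iu_i(v_i^3-3P_{ii}v_i)$.

Since $\sum_j|P_{ij}|^3\le b^2$, we have $|\mathbb Ew'|^2\le Cb^4n$. For the variance, write
$$w'=\sum_{j,l,s}c_{jls}\big(\zeta_j\zeta_l\zeta_s-\delta_{jl}\zeta_s-\delta_{js}\zeta_l-\delta_{ls}\zeta_j\big),\qquad c_{jls}=\sum_iu_iP_{ij}P_{il}P_{is}.$$
Two terms are uncorrelated unless their index sets coincide. So $\mathbb E|w'-\mathbb Ew'|^2\le C\sum|c_{jls}|^2=C\sum P_{ij}^4$.

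Also $\mathbb E|U\epsilon|^2\le C(b^{1/6}J(t)+b^4n)$, because $\sum_ir_i^2=|r|^2$. Take $L^2$ norms in (7), apply Lemma 3, and absorb the term $Cb^{1/12}\sqrt{J(t)}$ into the left side:
$$\sqrt{J(t)}\le(1+Cb^{1/12})\Big(\frac{\gamma^2t^3}2\sum|P_{ij}|^3\Big)^{1/2}+C\sqrt t\,\Big(b^4n+\sum P_{ij}^4\Big)^{1/2}.$$
The lemma follows from (1) and Minkowski's inequality. ∎

## V. Lower bounds for the number of pools

If the expected fraction of errors vanishes, Fano's inequality gives $H(y)\ge NH-o(N)$. It therefore suffices to bound $H(y)$ from above. We use the standard bound
$$H(y\mid W)\le\tfrac12\log\det\big(2\pi e(\Sigma+I/12)\big),\tag{8}$$
where $\Sigma$ is the error covariance of any estimate of the integer vector $y$ from $W$. To prove it, add to $y$ an independent uniform vector in the unit cube and compare with a Gaussian.

### A. Arbitrary designs

Deleting linearly dependent pools loses no information, so assume that $F$ has rank $M$. Put $\alpha=M/N\le1$, $G=FF^T/K$ and $U=(FF^T)^{-1/2}F$. Write the $i$-th column of $F/\sqrt K$ as $u_i+e_i$. If $\lambda$ runs over the eigenvalues of $G$, then
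$$\mathcal E:=\sum_i|e_i|^2=\sum_\lambda(\sqrt\lambda-1)^2 .$$

Take $t=1-K^{-1/2}$. The mutual information between $y$ and $V_t$ is $-D(t)-\frac M2\log(1-t)$. The linear estimate of $y$ from $V_t$ has error covariance $(1-t)\sigma^2KG$. Adding the mutual information to (8) gives
$$H(y)\le Mh_K+\tfrac12\log\det(G+\theta I)-D(t),\qquad\theta=\frac1{12\sigma^2\sqrt K}.$$
We have $\operatorname{tr}G\le M$ and
$$\log(\lambda+\theta)\le2(\sqrt\lambda-1)+2\sqrt\theta=\lambda-1-(\sqrt\lambda-1)^2+2\sqrt\theta .$$
For large $N$ it follows that
$$\alpha h_K-H\ge\frac{\mathcal E/2+D(t)}{N}-O(a^4).\tag{9}$$
This settles the case $\gamma=0$. Otherwise we may assume $\alpha h_K\le H+\gamma^2a^3$. Then (9) gives $\alpha=(1+o(1))a$ and $\mathcal E+D(t)=O(a^3N)$.

To use Lemma 3, we must rule out cancellation in $\sum P_{ij}^3$. Here we use that $F$ is nonnegative, so that $\langle u_i+e_i,u_j+e_j\rangle\ge0$. If $P_{ij}<0$, then $|P_{ij}|$ is at most three times the largest of $|\langle u_i,e_j\rangle|$, $|\langle e_i,u_j\rangle|$ and $|e_i||e_j|$. Hence
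$$|P_{ij}|^3\le9|P_{ij}|\big(\langle u_i,e_j\rangle^2+\langle e_i,u_j\rangle^2\big)+3P_{ij}^2|e_i||e_j| .$$
Let $I=\{i:P_{ii}\le\ell\}$. We have $\sum_{i,j}\langle u_i,e_j\rangle^2=\mathcal E$, and by Cauchy–Schwarz
$$\sum_{i\in I}\sum_jP_{ij}^2|e_i||e_j|\le\Big(\sum_{i\in I}P_{ii}|e_i|^2\Big)^{1/2}\Big(\sum_jP_{jj}|e_j|^2\Big)^{1/2}\le\sqrt\ell\,\mathcal E .$$
The negative entries thus contribute at most $21\sqrt\ell\,\mathcal E$ to $A_I$. Therefore $\sum_{i\in I}\sum_jP_{ij}^3\ge A_I-42\sqrt\ell\,\mathcal E$.

Now combine $J\ge(\mathbb E\langle r,w_I\rangle)^2/\mathbb E|w_I|^2$ with Lemma 3 and (1). Since $(A-z)_+^2\ge A(A-2z)$ for $A,z\ge0$, and $A_I\ge\sum_{i\in I}P_{ii}^3$, we obtain
$$D(t)\ge\frac{\gamma^2t^3}{12+C\sqrt\ell}\Big(\sum_{i\in I}P_{ii}^3-84\sqrt\ell\,\mathcal E\Big).\tag{10}$$

With $\ell=1$, this shows $\sum_iP_{ii}^3=O(a^3N)$. Now take $\ell=\sqrt a$. Then $\sum_{i\notin I}P_{ii}\le\ell^{-2}\sum_iP_{ii}^3=O(a^2N)$. As $\operatorname{tr}P=M$, convexity gives $\sum_{i\in I}P_{ii}^3\ge(1-o(1))a^3N$. Inequalities (9) and (10) now prove the lower bound of Theorem 1. ∎

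### B. Tree-like designs

We may assume $\alpha=M/N\le\frac12$. Suppose item $i$ lies in $Kl_i$ pools, with $l_i\le\frac12$. Let $C_4$ and $C_6$ be the numbers of cycles of length 4 and 6.

With $G=FF^T/K$ and now $\theta=1/(12\sigma^2K)$, write
$$(G+\theta I)/(1+\theta)=I+S-\Delta,$$
where $S$ has zero diagonal and $\Delta$ is diagonal and nonnegative. Then $\operatorname{tr}(S-\Delta)^2\ge\operatorname{tr}S^2$ and $\operatorname{tr}(S-\Delta)^3\le\operatorname{tr}S^3$. Since $\log(1+z)\le z-z^2/2+z^3/3$ for $z>-1$, (8) without conditioning gives
$$H(y)\le Mh_K-\tfrac12\operatorname{tr}\Delta-\tfrac14\operatorname{tr}S^2+\tfrac16\operatorname{tr}S^3+O(N/K).$$

Counting pairs of pools through an item gives $\operatorname{tr}S^2\ge\sum l_i^2-O(N/K)$. A closed walk through three distinct pools uses one, two or three distinct items. These three cases give
$$\operatorname{tr}S^3\le\sum_il_i^3+6(KC_4+C_6)/K^3 .$$

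The function $\psi(l)=l^2/4-l^3/6$ is convex on $[0,\frac12]$, with $0\le\psi'\le\frac18$. Moreover $\sum l_i=M-(1+\theta)\operatorname{tr}\Delta$. So $\sum\psi(l_i)+\frac12\operatorname{tr}\Delta\ge N\psi(\alpha)$, and
$$\frac{H(y)}N\le\alpha h_K-\frac{\alpha^2}4+\frac{\alpha^3}6+\frac{KC_4+C_6}{K^3N}+O(1/K).\tag{11}$$
For a tree-like sequence the cycle term vanishes. Then (11) gives first $\alpha\ge a-O(1/K)$, and next the lower bound of Theorem 2. ∎

## VI. Signal recovery

We return to the design of Section III. Its performance is controlled by one smoothed entropy of the base matrix.

**Proposition 5.** *Suppose that $0\le\beta=O(a^2)$ and that, for every $\tau\in[\delta K/5,\,5\delta K]$,*
$$h(F_0x+\sigma\sqrt\tau Z)\ge\frac m2\log\big(2\pi e\sigma^2(q+\tau)\big)-\beta n .\tag{12}$$
*Then, for large $K$, some realizations of the design allow exact reconstruction with probability tending to one, with*
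$$(M/N)\,h_K\le H+\beta+O(a^{31/10}).$$
*They can be chosen tree-like if $F_0$ has no cycle of length 4 or 6. A variant of the design, with the same bounds on the number of tests and on the degrees, can be decoded in time linear in $N$.*

*Proof.* Set $\alpha h_K=H+\beta+C_0a^{31/10}$, with $C_0$ a large constant. Call a vector *typical* if its numbers of ones among the core items and among the free items are both within $N^{2/3}$ of their means. The signal is typical with high probability.

The decoder first finds a typical $\tilde x$ that reproduces the $M_0$ sums of steps 1 and 2. We claim that, with high probability, every such $\tilde x$ is within Hamming distance $a^{11}N$ of $x$.

Let the *overlap* $R$ be the average of $(x_i-\rho)(\tilde x_i-\rho)/\sigma^2$ over the $N_f$ free items. Every typical free part has prior probability $e^{-N_fH+o(N)}$. By Hoeffding's inequality, the number of typical free parts with $|R|\ge z$ is therefore at most
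$$\exp\big(N_fH-ca^{1/10}z^2N+o(N)\big).\tag{13}$$

*Step 1: large overlap.* Suppose that $|R|>\frac12$ and that $\tilde x$ is at distance at least $a^{11}N$ from $x$. In one of the two classes of items, $x-\tilde x$ takes each of the values $\pm1$ on a fraction at least $a^{11}/3$. Each pool makes at least $k'$ draws from that class.

The Kolmogorov–Rogozin inequality [19] says that a sum of $j$ independent integer variables, each with all atoms at most $1-z$, has all atoms at most $C/\sqrt{jz}$. So $\tilde x$ reproduces all the sums with probability at most
$$\big(C/(a^{14}K)\big)^{M_0/2}\le\exp\big(-NH+Ca\log(1/a)N\big).$$
By (13) there are at most $\exp(NH-ca^{1/10}N)$ such vectors. With high probability none of them survives.

*Step 2: one pool at small overlap.* Suppose that $|R|\le\frac12$, and round $R$ towards zero to a multiple of $1/k$. Let $B$ and $\tilde B$ be the sums of $x$ and $\tilde x$ over the $k$ free draws of one pool.

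Given $x$, generate the binomial variable $B$ as the quantile transform of an independent standard Gaussian $Z$, and then generate the draws conditionally on $B$. Call $Z$ *good* if $|Z|\le(\log k)^{1/3}$. In this range the Gaussian density is $k^{-o(1)}$. For good $Z$ and large $N$, the Berry–Esseen theorem therefore gives
$$|B-k\rho-\sigma\sqrt kZ|\le k^{0.01}.$$

Given $Z$, the variable $\tilde B$ is a sum of $k$ independent Bernoulli variables. Up to $O(1/k)$, $B$ of them have mean $\rho+R(1-\rho)$ and the others have mean $\rho(1-R)$. For good $Z$, the difference $\tilde B-B$ thus has
$$\text{mean }-(1-R)\sigma\sqrt kZ+O(k^{0.01}),\qquad\text{variance }k\sigma^2(1-R^2)+O(k^{0.51}).$$

Let $\varphi_s$ be the centred Gaussian density of variance $s$. Define
$$g_R(z)=\varphi_{k\sigma^2(1-R^2)}(z)+\frac{k^{-0.6}}{1+z^2/k},\qquad\text{so that}\quad\int g_R=1+\pi k^{-0.1}.$$
Put $\Gamma(Z)=1$ for good $Z$, and $\Gamma(Z)=k^2(1+Z^2)$ otherwise. Then $\mathbb E\log\Gamma=O(a^3)$. We claim that for every integer $j$,
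$$\Pr(\tilde B-B=j\mid x,Z)\le\Gamma(Z)\,g_R(z),\qquad z=j+(1-R)\sigma\sqrt kZ.\tag{14}$$

Only $|j|\le k$ matters. If $Z$ is not good, the right side is at least 1. For good $Z$ we use Platonov's local limit theorem (see [20]): the point probabilities of a sum of independent Bernoulli variables with variance $s$ differ from the matching Gaussian density by $O(1/s)$. The left side of (14) is therefore at most $\varphi_{k\sigma^2(1-R^2)}(z)+O(k^{-0.9})$. This proves (14) for $|z|\le k^{0.6}$. For larger $|z|$, Hoeffding's inequality bounds the left side by $e^{-ck^{0.2}}$, while $g_R(z)\ge k^{-2}$.

*Step 3: all pools at small overlap.* Collect the Gaussians of all pools $\mu$ into a vector $Z$, and put
$$W_R=F_cx+(1-R)\sigma\sqrt kZ .$$
Let $X$ be the sum of $x-\tilde x$ over the $k'$ core draws of a pool. Its law $\nu$ is one of $O(N^2)$ possibilities. Given $x$ and $Z$, (14) shows that $\tilde x$ reproduces all the sums with probability at most
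$$\prod_\mu\Gamma(Z_\mu)\;\mathbb E_{X\sim\nu}\,g_R\big((W_R-F_c\tilde x)_\mu+X\big).$$
For each pair $(R,\nu)$, define the nonrandom function
$$Q_{R,\nu}(w)=\sum_{\tilde x}\prod_\mu\mathbb E_{X\sim\nu}\,g_R\big((w-F_c\tilde x)_\mu+X\big),$$
where the sum is over all typical core parts. Its integral is at most $\exp((N-N_f)H+O(a^4N))$.

If $f_R$ is the density of $W_R$, then $\mathbb E[Q_{R,\nu}(W_R)/f_R(W_R)]=\int Q_{R,\nu}$. By Markov's inequality, with high probability and for all $(R,\nu)$ at once,
$$Q_{R,\nu}(W_R)\le N^3f_R(W_R)\int Q_{R,\nu}.$$
The vector $W_R$ consists of independent identically distributed blocks, and $R$ takes finitely many values. By the law of large numbers, with high probability $\log f_R(W_R)=-h(W_R)+o(N)$ for all $R$, and $\sum_\mu\log\Gamma(Z_\mu)=O(a^4N)$.

Apply (12) with $\tau=(1-R)^2k$. Since $q+\tau\ge K(1-a^3-4\delta|R|)$,
$$h(W_R)\ge N\big(\alpha h_K-\beta-Ca\delta|R|-Ca^4\big).$$
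Together with (13), this bounds the conditional expected number of surviving vectors of class $(R,\nu)$ by
$$\exp\Big(N\big[H+\beta-\alpha h_K+Ca\delta|R|-ca^{1/10}R^2+Ca^4\big]\Big).$$
The two terms in $R$ add up to at most $Ca^2\delta^2/a^{1/10}=Ca^{31/10}$. For large $C_0$ the bound is exponentially small in $N$. Summing over the classes proves the claim.

*Step 4: removing the remaining errors.* The checking pools reveal the syndrome of $x-\tilde x$ modulo 2. Suppose that every set of $s\le\epsilon N$ items meets more than $6s$ checking pools, that is, more than three quarters of $8s$. Then the flipping algorithm of Sipser and Spielman [21] corrects $\epsilon N/2$ errors in linear time.

A set that fails to expand has at least $2s$ repetitions among its $8s$ pools. The probability that some set fails is thus at most
$$\sum_{1\le s\le\epsilon N}(eN/s)^s\,2^{8s}\,(2sd/N)^{2s}.$$
This is below $0.6$ for $\epsilon=2^{-13}d^{-2}$. Since $\epsilon\asymp a^{10}$, the remaining $a^{11}N$ errors are corrected.

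Suppose that $F_0$ has no short cycle. Then every cycle of length 4 or 6 uses $j\ge1$ randomly placed edges. At fixed $K$ and $F_0$ there are $O(N^j)$ potential cycles of this kind, each present with probability $O(N^{-j})$. So their expected number is bounded. Markov's inequality now gives one realization with all the required properties, in which steps 3 and 4 of the construction add $O(a^5N)$ tests.

For linear-time decoding, fix one large realization of steps 1–3 of the construction whose expected fraction of errors is at most $2a^{11}$. Repeat it on disjoint groups of items, and decode each group by exhaustive search. With high probability the total fraction of errors is below $3a^{11}$. One system of checking pools on all the items removes them. ∎

## VII. Performance of the two base matrices

It remains to verify (12). Let the rows of $\Pi$ be $m'$ orthonormal eigenvectors of $F_0F_0^T/q$. Suppose their eigenvalues lie in $[1-\omega,1+\omega]$, with $\omega\le\frac12$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Put
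$$U=(q\Lambda)^{-1/2}\Pi F_0,\qquad\tau'=\frac{\tau}{1+\omega},\qquad t=\frac q{q+\tau'} .$$
The other $m-m'$ directions have nonnegative conditional entropy, as one sees by conditioning also on $x$. Reducing the noise covariance from $\tau I$ to $\tau'\Lambda$ can only lower the entropy. Hence
$$h(F_0x+\sigma\sqrt\tau Z)\ge\frac{m'}2\log\big(2\pi e\sigma^2(q+\tau')\big)+\tfrac12\log\det\Lambda-D(t).\tag{15}$$
Here $1-t\ge ca^{3/5}$, so the condition on $t$ in Lemma 4 holds whenever $b\le2a$.

### A. Geometric case

Two parallel lines are disjoint, and any other two lines meet once. So $F_0F_0^T$ acts as $qI$ on the vectors that sum to zero on each parallel class. We take this subspace, which gives $m'=m-L$, $\Lambda=I$ and $\omega=0$. Then
$$P_{ij}=\frac{(F_0^TF_0)_{ij}}q-\frac L{q^2}.$$
Thus $0<P_{ii}\le b:=L/q=(1+o(1))a$, and $|P_{ij}|\le1/q$ for $i\ne j$. It follows that
$$\sum|P_{ij}|^3\le n(b^3+b/q),\qquad\sum P_{ij}^4=O(b^4n).$$
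Lemma 4 gives $D(t)\le(\gamma^2/12+o(1))a^3n$. The $L$ omitted directions cost $O(n\log K/K)$ in (15). So (12) holds with $\beta=(\gamma^2/12+o(1))a^3$, and Proposition 5 completes the proof of Theorem 1. ∎

### B. Tree-like case

Consider a uniformly random bipartite graph with fixed degrees $q>L\ge3$ and $n\to\infty$. With high probability, all singular values of its $m\times n$ matrix except the largest are within an arbitrarily small distance of the interval with endpoints $\sqrt{q-1}\pm\sqrt{L-1}$ [22]. Its numbers of short cycles converge to independent Poisson variables [23]. So with probability bounded away from zero it has no cycle of length 4 or 6. Fix a base matrix with both properties and $n\ge K^3$.

Omit only the top eigenvector of $F_0F_0^T/q$, which is constant and has eigenvalue $L$. Then $\omega=O(\sqrt a)$ and
$$\operatorname{tr}(\Lambda-I)=1-L,\qquad\operatorname{tr}(\Lambda-I)^2\le nL(L-1)/q^2 .$$
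Expanding the logarithm gives $\frac12\log\det\Lambda\ge-(\frac14+o(1))a^2n$.

Since $\|\Lambda^{-1}-I\|=O(\sqrt a)$, we have
$$P_{ij}=\frac{(F_0^TF_0)_{ij}}q-\frac Ln+O(a^{3/2}).$$
So $0<P_{ii}\le2a$, and $|P_{ij}|=O(a^{3/2})$ for $i\ne j$. Lemma 4 gives $D(t)=O(a^{5/2}n)$. Replacing $\tau$ by $\tau'$ costs $O(m\delta\omega)=o(a^2n)$, and the omitted direction costs $O(\log K)$. Hence (12) holds with $\beta=(\frac14+o(1))a^2$, and Proposition 5 completes the proof of Theorem 2. ∎

## VIII. Conclusion

For fixed $\rho$ and large $K$, the best design uses fewer tests than the best tree-like design by a fraction
$$(1+o(1))\frac{a^2}{4H}\sim\frac{H(\rho)}{(\log K)^2}.$$
This saving is small, but it is asymptotically the whole gap between tree-like designs and the entropy bound. By (11), a design with at most $K/2$ pools per item can realize it only if $KC_4+C_6\ge(\frac14-o(1))a^2K^3N$. Short cycles, usually avoided in LDPC constructions, are therefore necessary here. The remaining loss is fixed by the skewness of the signal.

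Two questions remain. At $\rho=\frac12$ the skewness vanishes, and Theorem 1 does not identify the order of the excess. Also, our construction needs very large $K$, and the constant in its decoding time is enormous. It would be useful to know whether geometric pools help at practical sizes under a message passing decoder.
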